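# ASYMPTOTICALLY OPTIMAL EXPONENTS UNDER SETH FOR LINEAR MAX-MIN AND BILEVEL PROGRAMMING IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hansen, Jaumard, and Savard proved that the linear max-min problem is strongly NP-hard. A quantitative form of their theorem is obtained. For fixed numbers $n_1$ of leader variables and $n_2$ of follower variables, a problem with $m$ constraints reduces to $O(m^{\kappa})$ linear programs, where $\kappa=\min\{n_2,(n_1+n_2)/2\}$. Under the Strong Exponential Time Hypothesis (SETH), it cannot be solved in time $O(m^{(1-\varepsilon)\kappa})$ when $n_1\ge2$ and $\kappa$ is large enough in terms of $\varepsilon$, even for polynomially bounded integer data. For linear bilevel programs, one leader variable suffices. As in the original model, the leader must keep the follower's problem feasible. If the constraints on the leader's variables alone guarantee this, the exponent of the max-min problem is $\min\{n_2,n_1/2\}$, in the same conditional and asymptotic sense.

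**Key words.** bilevel programming, max-min problem, fixed dimension, Strong Exponential Time Hypothesis

**AMS subject classifications.** 90C60, 90C47, 68Q17

## 1. Introduction

In a bilevel program, a *leader* fixes some variables and a *follower* then optimizes over the others. The leader's payoff depends on both decisions. When all functions are linear and the two objectives are opposite, one obtains the linear max-min problem studied by Falk [11]. Hansen, Jaumard, and Savard [14, Theorem 3.1] showed that this special case is already strongly NP-hard.

That theorem does not say how much enumeration is unavoidable. Two exact methods have long been available: one lists the follower's bases, and the other lists the extreme points of the joint feasible region. With a fixed number of variables both take polynomial time, but the degree of the polynomial grows with the dimension. We show that, under SETH, the smaller of these two degrees is optimal up to a factor that tends to 1 as it grows. This holds for every division of the variables in which the leader has at least two.

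Section 2 gives the model and reviews earlier work. The lower bounds are proved in §3, and the matching algorithm is recalled in §4. A small example of the main construction is given in §5.

## 2. Formulation

Following [14], we write the linear bilevel program (LBP) as

$$\max_{x,y}\quad c^1x+d^1y \tag{1}$$

subject to

$$A^1x+B^1y\le b^1,\qquad x\ge0, \tag{2}$$

$$y\in\arg\max\{d^2y' : A^2x+B^2y'\le b^2,\ y'\ge0\}. \tag{3}$$

Here $x\in\mathbb R^{n_1}$, $y\in\mathbb R^{n_2}$, the data are rational, and $m$ is the total number of rows of $A^1$ and $A^2$. The set of pairs $(x,y)\ge 0$ with $A^2x+B^2y\le b^2$ is assumed nonempty and bounded.

The *linear max-min problem* (LMM) is the case with opposite objectives and no first-level rows:

$$\max_x\ \min_y\ \{cx+dy : Ax+By\le b,\ x\ge0,\ y\ge0\}. \tag{4}$$

As in [14], the maximum is over those $x$ for which the follower has a feasible $y$. The inner minimum is a convex function of $x$ on this set. We call an LMM *complete* if every $x\ge0$ satisfying the rows that do not involve $y$ admits a feasible $y$. Put

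$$\kappa=\min\Big\{n_2,\frac{n_1+n_2}{2}\Big\},\qquad \kappa'=\min\Big\{n_2,\frac{n_1}{2}\Big\}.$$

The closest earlier results fall into five classes.

(i) *General hardness.* LBP is NP-hard (Jeroslow [17], Ben-Ayed and Blair [4]), LMM is strongly NP-hard [14], and the decision version of LBP is in NP (Buchheim [5]).

(ii) *Few leader variables.* LBP is NP-hard for $n_1=1$ (Sugishita and Carvalho [25], Ketkov and Prokopyev [18]). There $n_2$ is unbounded and the objectives are not opposite.

(iii) *Enumeration.* LBP is polynomial for fixed $n_2$ (Liu and Spencer [20], Deng [9]), and an optimum can be found among the extreme points (see Candler and Townsley [7], and [14]). These approaches give the exponents $n_2$ and $\lfloor(n_1+n_2)/2\rfloor$, up to additive constants.

(iv) *Parameterized hardness.* Buchheim and Duer [6] show that LBP is W[P]-complete with parameter $n_2$. The number of leader variables is unbounded in this result, and it does not determine the exponent.

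(v) *Related geometric problems.* Maximizing the Euclidean norm over a polytope is W[1]-hard in the dimension (Knauer, König, and Werner [19]). Erickson [10] proves lower bounds with exponent about half the dimension for convex hull problems, for algorithms restricted to sidedness queries.

Our bounds apply to arbitrary algorithms, keep both $n_1$ and $n_2$ fixed, and match the leading constant in (iii). The difficulty is that a reduction achieving this constant must use nearly all its variables to store a truth assignment, which leaves almost none for checking it. We therefore let the storing variables also perform multiplications, through small displacements of their admissible values.

Several ingredients come from elsewhere. The extraction of digits from one leader variable by a follower with rapidly decreasing weights is taken from [25]. The displaced values resemble the deformed products of Amenta and Ziegler [1]. Packing many Boolean tests into one integer by Chinese remaindering, and then enumerating the result, is due to Williams [26] and Chen [8]. Number fields of small discriminant are a known tool in coding theory (see Guruswami [13]). To our recollection, Saha, Xu, and Ye [22] used number fields to remove the slowly growing dimension from Chen's reduction. We claim no priority for the packing idea of §3.2, and we prove the version that we need.

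A $w$-CNF is a conjunction of clauses with at most $w$ literals each. SETH [15] states that for every $\eta>0$ there is a $w$ such that satisfiability of $w$-CNFs with $\nu$ variables cannot be decided in time $O(2^{(1-\eta)\nu})$.

We also use the *sparsification lemma* [15], [16]. For all $w$ and $\eta>0$ there is a $\Delta$ with the following property. In time $2^{\eta\nu}\nu^{O(1)}$, a $w$-CNF can be written as a disjunction of at most $2^{\eta\nu}$ $w$-CNFs on the same variables, in each of which every variable occurs in at most $\Delta$ clauses.

## 3. Complexity

**THEOREM 3.1.** *Assume SETH. For every $\varepsilon\in(0,1)$ there is a $K_0$ such that the following hold for all fixed $n_1$ and $n_2$.*

(i) *If $n_1\ge2$ and $\kappa\ge K_0$, LMM cannot be solved in time $O(m^{(1-\varepsilon)\kappa})$.*

(ii) *If $n_1=1$ and $\kappa\ge K_0$, LBP cannot be solved in time $O(m^{(1-\varepsilon)\kappa})$, even with no first-level rows and a unique response of the follower.*

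(iii) *If $\kappa'\ge K_0$, complete LMM cannot be solved in time $O(m^{(1-\varepsilon)\kappa'})$.*

*These bounds already hold for deciding whether the optimal value is zero. They hold for integer data bounded by a polynomial in $m$ whose degree depends on $\varepsilon,n_1,n_2$.*

**COROLLARY 3.2.** *Assume SETH, and let $n=n_1+n_2$. There are no $\varepsilon\in(0,1/2)$, constant $C$, and function $F$ such that every LMM with $n_1=2$ and input length $N$ can be solved in time $F(n)\,m^{(1/2-\varepsilon)n}N^C$.*

*Proof.* Fix $n\ge4$ so that $\kappa=n/2\ge\max\{K_0,2C/\varepsilon\}$. The instances of Theorem 3.1(i) have $N=O(m\log m)$, so they would be solved in time $O(m^{(1-\varepsilon)\kappa})$. □

The construction also gives an unconditional refinement of the theorem of [14]. Its hardness part is a zero-sum counterpart of the result of [25].

**THEOREM 3.3.** *LMM is strongly NP-hard for $n_1=2$ and unrestricted $n_2$, even with all data in $\{-1,0,1\}$. It is solvable in polynomial time for $n_1=1$.*

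In §3.1 we reduce an intermediate problem to LMM and prove Theorem 3.3. The packing lemma is proved in §3.2, and Theorem 3.1 in §3.3.

### 3.1. Max-programs and selection systems

A *max-program* has inputs $u\in[0,M]^j$, where $M$ is a positive integer, and $n$ steps

$$\bar y_s=\max_{f\in\mathcal F_s}f(u,\bar y_1,\dots,\bar y_{s-1}),\qquad s=1,\dots,n.$$

Each $\mathcal F_s$ is a finite set of rational affine functions that contains the zero function. The *output* is $\bar y_n(u)$.

**LEMMA 3.4.** *From a max-program one can construct, in polynomial time, an LBP with $j$ leader variables and an LMM with $j+1$ leader variables. Both have $n$ follower variables, at most $\sum_s|\mathcal F_s|+j+2$ constraints, and optimal value $-\min_u\bar y_n(u)$. The LBP has no first-level rows, and its follower has a unique response.*

*Proof.* Let the integer $\Gamma\ge1$ bound the absolute values of all coefficients, including constant terms. Put $\Omega=4\Gamma+1$ and $\omega(y)=\sum_s\Omega^{n-s}y_s$. Consider the constraints

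$$0\le u_i\le M\quad(i\le j),\qquad y_s\ge f(u,y_1,\dots,y_{s-1})\quad(s\le n,\ f\in\mathcal F_s). \tag{5}$$

Let $(u,y)$ satisfy (5), and put $e=y-\bar y(u)$. The function attaining the maximum in the definition of $\bar y_s$ gives $e_s\ge-\Gamma\sum_{i<s}|e_i|$. Hence

$$|e_s|\le e_s+2\Gamma\sum_{i<s}|e_i|.$$

Multiply by $\Omega^{n-s}$ and sum over $s$. Since $\sum_{s>i}\Omega^{n-s}\le\Omega^{n-i}/(4\Gamma)$, we obtain

$$\omega(y)-\omega(\bar y(u))\ge\frac12\sum_s\Omega^{n-s}|e_s|.$$

So, for fixed $u$, the vector $\bar y(u)$ is the unique minimizer of $\omega$ subject to (5). By induction, $1+jM+\sum_{i\le s}\bar y_i\le(1+jM)(1+\Gamma)^s$. Therefore $0\le\omega(\bar y(u))\le Z$, where $Z=(1+jM)\Omega^{2n}$.

In the LBP, the leader chooses $u$ and maximizes $-y_n$. The follower minimizes $\omega(y)$ subject to (5) and $\omega(y)\le Z$, and so responds with $\bar y(u)$.

In the LMM, the leader has one more variable $u_0$:

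$$\max_{u_0,u}\ \min_y\ \{-y_n : (5),\ \omega(y)\le u_0\le Z\}.$$

The follower's problem is feasible exactly when $\omega(\bar y(u))\le u_0\le Z$. In that case $\bar y(u)$ is feasible, so the inner minimum is at most $-\bar y_n(u)$. Equality holds for $u_0=\omega(\bar y(u))$, when $\bar y(u)$ is the only feasible point. □

A *selection system* with $k$ variables and $M$ choices consists of a polyhedron $P\subseteq\mathbb R^k$, given by $m_0$ inequalities, and affine functions

$$h_{i,t}(\xi)=t+\zeta_{i,t}(\xi_1,\dots,\xi_{i-1}),\qquad 1\le i\le k,\quad t\in\{0,\dots,M-1\}.$$

We require that $0\le\zeta_{i,t}\le1/8$ on $P$. A *solution* is a point $\xi\in P$ such that, for each $i$, we have $\xi_i=h_{i,t_i}(\xi)$ for some index $t_i$.

**LEMMA 3.5.** *Given a selection system, the following can be done in polynomial time.*

(a) *For any $j$ with $1\le j\le k$, construct a max-program with $j$ inputs, $2k-j+2$ steps, and $O(kM+m_0)$ affine functions, whose output vanishes for some input if and only if the system has a solution.*

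(b) *Either conclude that the system has no solution, or construct a complete LMM with $2k$ leader variables, $k$ follower variables, and $O(kM+m_0)$ constraints, whose value is zero if and only if the system has a solution.*

*Proof.* Let $L_t(u)=8tu-4t^2$. If $|u-t|\le1/4$ and $t'\ne t$ is another integer, then

$$L_t(u)-L_{t'}(u)=4(t-t')^2+8(t-t')(u-t)\ge2|t-t'|.$$

Consequently, for $\xi\in P$ and $|u-t|\le1/4$,

$$|h_{i,t}(\xi)-h_{i,t'}(\xi)|\le L_t(u)-L_{t'}(u)\qquad\text{for all }t'. \tag{6}$$

For $\xi,u,\theta\in\mathbb R^k$, consider the linear conditions

$$\xi\in P,\qquad |\xi_i-h_{i,t}(\xi)|\le\theta_i-L_t(u_i)\quad\text{for all }i,t. \tag{7}$$

They have two properties.

(A) If (7) holds and $\theta_i=\max_tL_t(u_i)$ for every $i$, then $\xi$ is a solution. Indeed, the right-hand side in (7) vanishes at a maximizing $t$.

(B) Let $\xi$ be a solution with indices $t_i$. Suppose that $|u_i-t_i|\le1/4$ and $\theta_i=\max_tL_t(u_i)$ for every $i$. Then (6) shows that $\theta_i=L_{t_i}(u_i)$, that (7) holds, and that

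$$\max_t\{L_t(u_i)+h_{i,t}(\xi)\}=\theta_i+\xi_i\ge0. \tag{8}$$

To prove (a), take $u_1,\dots,u_j$ as inputs. For $i=1,\dots,k$ in turn, define

$$
\begin{aligned}
u_i&=8M(u_{i-1}-\xi_{i-1}) &&\text{if } i>j,\\
\theta_i&=\max_tL_t(u_i), &&\\
\theta_i'&=\max\big\{0,\ \max_t\{L_t(u_i)+h_{i,t}(\xi)\}\big\} &&\text{if } i\ge j,\\
\xi_i&=u_i\ \text{ if } i<j,\qquad \xi_i=\theta_i'-\theta_i &&\text{if } i\ge j.
\end{aligned}
$$

Only the $\theta_i$ and $\theta_i'$ are steps of the program. The $\xi_i$, and the $u_i$ with $i>j$, abbreviate affine expressions in the inputs and the steps already computed. The definition is not circular, since $h_{i,t}$ involves only $\xi_1,\dots,\xi_{i-1}$. Note also that $L_0=0$.

Add a last step, equal to the maximum of zero and the violations of the inequalities (7). The number of steps is $k+(k-j+1)+1=2k-j+2$. If the output is zero, (A) gives a solution.

Conversely, let $\xi^*$ be a solution with indices $t_i$. Put $u_i^*=\xi_i^*$ for $i<j$ and for $i=k$, and put

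$$u_i^*=\xi_i^*+\frac{u_{i+1}^*}{8M},\qquad i=k-1,\dots,j.$$

Backward induction gives $t_i\le u_i^*\le t_i+1/4\le M$ for all $i$. Run the program on $u_1^*,\dots,u_j^*$. By (8) and forward induction, $u_i=u_i^*$ and $\xi_i=\xi_i^*$ for all $i$. The output is then zero by (B).

To prove (b), let the leader choose $\xi\in[0,M]^k$ and $\theta\in[0,8M^2]^k$, subject to (7) with $u=\xi$. If these constraints are infeasible, (B) shows that the system has no solution. Otherwise let the follower minimize $\sum_i(y_i-\theta_i)$ subject to

$$L_t(\xi_i)\le y_i\le8M^2\qquad\text{for all }i,t.$$

This problem is always feasible, and its value is $\sum_i(\max_tL_t(\xi_i)-\theta_i)$. Each term is nonpositive by (7). By (A) and (B), the leader can make all terms zero exactly when the system has a solution. □

Suppose that $k$ is fixed and that the numbers in the system have at most $\mu$ bits. Then the constructions of Lemmas 3.4 and 3.5 give numbers with $O(\mu+\log M)$ bits. Each row has a bounded number of entries, so this remains true after denominators are cleared.

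*Proof of Theorem* 3.3. With $M=2$ and all $\zeta_{i,t}=0$, a selection system is an arbitrary 0-1 feasibility problem. Lemma 3.5(a) with $j=1$, followed by Lemma 3.4, reduces it to an LMM with two leader variables and objective $-y_n$.

Clear denominators, and let $\mu$ bound the bit lengths of the resulting data. For each variable $v$, and also for the constant $v=1$, add follower variables $v^{(0)},\dots,v^{(\mu-1)}$ and equations

$$v^{(s)}=v+\sum_{i<s}v^{(i)},$$

each written as two inequalities. These force $v^{(s)}=2^sv$. Using binary expansions, every original constraint can now be written with data in $\{-1,0,1\}$. The optimal value is unchanged.

If $n_1=1$, the leader maximizes a convex function over a segment. The two endpoints, and the values there, are found by linear programming. □

### 3.2. Packing Boolean vectors into integers

Fix integers $a,S\ge2$. An *array of length* $\ell$ is a family of vectors $v^{s,\lambda}\in\{0,1\}^\ell$, with $1\le s\le S$ and $1\le\lambda\le a$. Its *count*, and its *image* under a map $E:\{0,1\}^\ell\to\mathbb Z$, are respectively

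$$\sum_{s=1}^S\prod_{\lambda=1}^av^{s,\lambda}\in\mathbb Z^\ell\qquad\text{and}\qquad\sum_{s=1}^S\prod_{\lambda=1}^aE(v^{s,\lambda})\in\mathbb Z.$$

Products of vectors are taken coordinatewise. We call $E$ *faithful* if arrays with the same image have the same count. We need a faithful map whose values have only $O(\ell)$ bits.

Three published results are used.

(R1) There is a positive integer $C$ such that, for every power of two $D$, some totally real number field of degree $D$ has discriminant at most $C^D$. Such fields are supplied by an infinite 2-class field tower over a real quadratic field (Golod and Shafarevich [12]; see Roquette [21]).

(R2) For a lattice in $\mathbb R^D$, the covering radius times the length of a shortest nonzero vector of the dual lattice is at most $D/2$ (Banaszczyk [2]).

(R3) A family of more than $\sum_{i<\ell}\binom Di$ binary vectors of a common length at most $D$ realizes all $2^\ell$ patterns on some set of $\ell$ coordinates (Sauer [23]).

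Put $H=21\,CSa$.

**LEMMA 3.6.** *For every $\ell\ge1$ there is a faithful map $E$ with $|E|\le H^{40a\ell}$.*

*Proof.* Take a power of two $D$ with $4\ell\le D<8\ell$, and a field as in (R1). Its real embeddings map its ring of integers onto a lattice $\Lambda\subset\mathbb R^D$. This lattice is closed under coordinatewise multiplication, and

$$\prod_{i=1}^D|\gamma_i|\ge1\qquad\text{for all }\gamma\in\Lambda\setminus\{0\}. \tag{9}$$

The dual lattice is the inverse different, whose norm is the reciprocal of the discriminant. The product of the coordinates of a nonzero dual vector therefore has absolute value at least $C^{-D}$. By the arithmetic-geometric mean inequality, such a vector has length at least $\sqrt D/C$. By (R2), the covering radius of $\Lambda$ is at most $C\sqrt D/2$ (compare Bayer-Fluckiger [3]).

We first encode binary vectors by lattice points. For each $z\in\{0,1\}^D$, choose a lattice point within distance $C\sqrt D/2$ of $Hz$. Call a coordinate *bad* for $z$ if the error there exceeds $5C$. At most $D/100$ coordinates are bad.

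By the entropy bound for binomial sums, there are at most $2^{0.09D}$ possible bad sets. So at least $2^{0.91D}$ vectors $z$ share the same bad set, and they have at least $2^{0.9D}$ distinct restrictions to its complement. Since $\sum_{i\le D/4}\binom Di\le2^{0.82D}$, (R3) gives $\ell$ coordinates outside the bad set on which all patterns occur. Number these coordinates $1,\dots,\ell$. For every $v\in\{0,1\}^\ell$ we now have a point $\alpha(v)\in\Lambda$ with

$$|\alpha_i(v)-Hv_i|\le5C\quad(i\le\ell),\qquad\|\alpha(v)\|\le2H\sqrt D. \tag{10}$$

Associate with an array the lattice point $\gamma=\sum_s\prod_\lambda\alpha(v^{s,\lambda})$. For $i\le\ell$, the number $\gamma_i/H^a$ differs from the $i$th entry of the count by at most

$$S\big((1+5C/H)^a-1\big)\le\frac{10\,CSa}{H}<\frac12.$$

Thus $\gamma$ determines the count.

Next we show that an approximation to $\gamma_1$ determines $\gamma$. Suppose that two arrays give points $\gamma\ne\gamma'$. Define $\rho_i\ge1$ by letting $\rho_i^2$ be 1 plus the sum of the squared $i$th coordinates of the $2Sa$ points $\alpha(v^{s,\lambda})$ involved. Then $|\gamma_i-\gamma_i'|\le2S\rho_i^a$. By (10), the mean of the $\rho_i^2$ is at most $1+8SaH^2\le H^3$. Hence

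$$\prod_{i=2}^D|\gamma_i-\gamma_i'|\le\prod_{i=1}^D2S\rho_i^a\le(2SH^{3a/2})^D\le H^{3aD}.$$

It follows from (9) that $|\gamma_1-\gamma_1'|\ge H^{-3aD}$.

Finally put $Q=H^{4aD}$ and $E(v)=\lfloor Q\alpha_1(v)\rfloor$. Both $\alpha_1(v)$ and $E(v)/Q$ have absolute value at most $2H\sqrt D+1\le H^D$. So the image of an array, divided by $Q^a$, differs from $\gamma_1$ by at most

$$SaH^{(a-1)D}/Q<\tfrac12H^{-3aD}.$$

Arrays with the same image therefore have the same $\gamma$, and hence the same count. Moreover, $|E|\le QH^D\le H^{40a\ell}$. □

No number field has to be computed. We apply Lemma 3.6 only to very short vectors, for which the map can be found by exhaustive search.

**LEMMA 3.7.** *There is an absolute constant $c$ with the following property. For fixed $a,S\ge2$ and all sufficiently large $\ell$, one can compute in time $O((aS)^{ca^3\ell})$ a map $E$ on $\{0,1\}^\ell$ and a set $T$ such that an array has count zero if and only if its image lies in $T$. The values of $E$ and the elements of $T$ are nonnegative integers smaller than $(aS)^{ca^3\ell}$.*

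*Proof.* Let $\ell_0=\lceil\frac12\log_2\ell\rceil$ and $X_0=H^{40a\ell_0}$. There are $2^{O(\sqrt\ell\log\ell)}$ integer-valued maps on $\{0,1\}^{\ell_0}$ with absolute value at most $X_0$. There are $\ell^{O(1)}$ arrays of length $\ell_0$. By Lemma 3.6, exhaustive search finds a faithful map $E_0$ in time $2^{o(\ell)}$. It also finds the set $T_0$ of images of arrays with count zero.

Let $Y=2SX_0^a$, so that $\ell\le Y\le H^{41a^2\ell_0}$. Cut each $v\in\{0,1\}^\ell$ into $\ell'=\lceil\ell/\ell_0\rceil$ pieces of length $\ell_0$, padding with zeros. By Chebyshev's estimate, the interval $(Y,Y^2]$ contains $\ell'$ distinct primes $\pi_1,\dots,\pi_{\ell'}$. Their product $X$ is at most $H^{164a^2\ell}$.

Let $E(v)$ be the integer in $[0,X)$ that is congruent, modulo each $\pi_i$, to the value of $E_0$ on the $i$th piece of $v$. Let $T$ consist of the integers in $[0,SX^a]$ that are congruent, modulo each $\pi_i$, to some element of $T_0$.

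The image of an array under $E$ lies in $[0,SX^a]$. It is congruent modulo $\pi_i$ to the image under $E_0$ of the array of $i$th pieces. Images under $E_0$ have absolute value at most $Y/2$, so two of them that are congruent modulo $\pi_i$ are equal. Since $E_0$ is faithful, the image under $E$ lies in $T$ exactly when every piece of the count is zero.

Finally, $SX^a\le H^{165a^3\ell}$. The primes, the table of $E$, and the set $T$ can all be found by enumeration within the stated time. □

### 3.3. Reduction from satisfiability

*Proof of Theorem* 3.1. Put $\eta=\varepsilon/9$. Take $w$ from SETH and $\Delta$ from the sparsification lemma, both for this $\eta$. Define

$$a_0=w\Delta,\qquad a_1=\lceil a_0/\eta\rceil,\qquad a=a_0+a_1,\qquad g=\lceil1/\eta\rceil.$$

These constants depend only on $\varepsilon$. Let $K$ denote $\kappa$ in cases (i) and (ii), and $\kappa'$ in case (iii). Put

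$$r=\Big\lfloor\frac{K-2}{ag}\Big\rfloor,\qquad k=a\,r\,g.$$

By taking $K_0$ large we can make $r$ as large as we wish, and ensure that

$$k+2\le K\le(1+\eta)k. \tag{11}$$

Suppose that an algorithm with running time $O(m^{(1-\varepsilon)K})$ exists. We use it to decide a $w$-CNF with a large number $\nu$ of variables. Sparsify the formula, and consider one of the resulting formulas. We may assume it has no empty clause, so it has at most $\Delta\nu$ clauses.

*Layers, groups, and blocks.* Greedy coloring splits the variables into $a_0$ classes so that no clause has two variables in one class. Cut the classes into sets of size at most $\lceil\nu/a_1\rceil$. This gives at most $a$ sets. Adding empty sets if necessary, we obtain exactly $a$ sets, called *layers*.

Pad each layer with dummy variables and divide it into $r$ *groups*, each consisting of $g$ *blocks* of

$$\beta=\Big\lceil\frac{\lceil\nu/a_1\rceil}{rg}\Big\rceil$$

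variables. There are $k$ blocks, which we number layer by layer. We have $\beta=\Theta(\nu)$ and

$$k\beta\le(1+\eta)\nu+O(1). \tag{12}$$

Put $M=2^\beta$, and identify an assignment to block $i$ with an integer $t_i\in\{0,\dots,M-1\}$.

Each clause *visits* one block in every layer, together with the group containing that block. If the clause has a variable in the layer, it visits the block of that variable. The remaining clauses are spread as evenly as possible over the $r$ groups of the layer, and visit the first block of their group. A group is thus visited by at most

$$\Delta g\beta+\lceil\Delta\nu/r\rceil\le3\Delta\nu/r$$

clauses. We can therefore color the clauses greedily with $\ell=\lceil3a\Delta\nu/r\rceil$ colors so that clauses visiting a common group have different colors. After this coloring, add a formal layer 0 with a single group $p_0$, visited by all clauses.

*Counting falsified clauses.* Let $i$ be a block of layer $\lambda\ge1$, let $q$ be a group of layer $\lambda-1$, and let $0\le t<M$. Define $v_{i,q}(t)\in\{0,1\}^\ell$ as follows. Its entry $\chi$ is 1 if and only if some clause of color $\chi$ visits both $i$ and $q$ and has no literal made true by the assignment $t$ to block $i$.

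Fix an assignment $(t_1,\dots,t_k)$. For blocks $i_1,\dots,i_a$, one from each layer, let $p_\lambda$ be the group of $i_\lambda$, and consider

$$\prod_{\lambda=1}^av_{i_\lambda,p_{\lambda-1}}(t_{i_\lambda}). \tag{13}$$

Suppose that entry $\chi$ of this product is 1. The clauses responsible for two consecutive factors have color $\chi$ and visit a common group in one of the layers $1,\dots,a-1$, so they coincide. Thus a single clause visits $i_1,\dots,i_a$ and is satisfied by none of these blocks. These blocks contain all its variables, so it is falsified. Conversely, a falsified clause gives an entry 1 for the sequence of blocks that it visits.

The factors in (13), over all $S=(rg)^a$ sequences, form an array. Its count is zero exactly when the assignment satisfies the formula.

Apply Lemma 3.7. We have

$$\log_2\big((aS)^{ca^3\ell}\big)=ca^3\lceil3a\Delta\nu/r\rceil\big(\log_2a+a\log_2(rg)\big).$$

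Since $a$, $g$, and $\Delta$ do not depend on $r$, this is at most $\eta\nu$ if $K_0$, and then $\nu$, are large enough. So $E$ and $T$ are computed in time $O(2^{\eta\nu})$, and their numbers are smaller than $2^{\eta\nu}$.

Put $W_{p_0}=1$, and for a group $p$ of layer $\lambda\geq 1$ put

$$W_p=\sum_{i\in p}\ \sum_{q\text{ in layer }\lambda-1}E(v_{i,q}(t_i))\,W_q. \tag{14}$$

Expanding this recursion shows that the sum of the $W_p$ over layer $a$ is the image of the array. Hence

$$(t_1,\dots,t_k)\text{ satisfies the formula}\iff\sum_{p\text{ in layer }a}W_p\in T. \tag{15}$$

*The selection systems.* Choose $\tau\in T$ and, for each group $p\ne p_0$, an integer $\sigma_p$ with $0\le\sigma_p<gM$. We form one selection system for each such choice. Define affine functions of $\xi\in\mathbb R^k$ by

$$V_{p_0}=1,\qquad V_p(\xi)=\sum_{i\in p}\xi_i-\sigma_p.$$

Let $\delta=1/(8rg\max\{1,\max E\})$. For a block $i$ of layer $\lambda$, put

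$$\zeta_{i,t}(\xi)=\delta\sum_{q\text{ in layer }\lambda-1}E(v_{i,q}(t))\,V_q(\xi).$$

This involves only earlier blocks. Let $P$ be given by

$$0\le V_p(\xi)\le\frac18\quad(p\ne p_0),\qquad\sum_{p\text{ in layer }a}V_p(\xi)=\delta^a\tau. \tag{16}$$

On $P$ we have $0\le\zeta_{i,t}\le1/(8g)$, so this is a selection system.

Suppose that it has a solution $\xi$ with indices $t_i$. For each group $p\neq p_0$,

$$V_p(\xi)=\Big(\sum_{i\in p}t_i-\sigma_p\Big)+\sum_{i\in p}\zeta_{i,t_i}(\xi). \tag{17}$$

The left-hand side and the last sum both lie in $[0,1/8]$. The integer in parentheses must therefore vanish. Comparing (17) with (14), we obtain by induction $V_p(\xi)=\delta^\lambda W_p$ in layer $\lambda$. By (16) and (15), the assignment satisfies the formula.

Conversely, take a satisfying assignment. Put $\sigma_p=\sum_{i\in p}t_i$, and let $\tau$ be the sum in (15). Define $\xi_i=t_i+\zeta_{i,t_i}(\xi)$ successively. By (17) and induction on the layers, $0\le V_p(\xi)\le1/8$ and $V_p(\xi)=\delta^\lambda W_p$. So $\xi$ is a solution.

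The formula is thus satisfiable if and only if one of the systems has a solution. By (12), the number of systems is at most

$$|T|\,(gM)^{ar}=O\big(2^{\eta\nu}\,2^{k\beta/g}\big)=O(2^{3\eta\nu}).$$

*Dimensions and running time.* Each system is converted as follows.

In case (i), apply Lemma 3.5(a) with $j=\min\{n_1-1,k\}$, and take the LMM of Lemma 3.4. It has $j+1\le n_1$ leader variables and $2k-j+2$ follower variables. By (11), $k+2\le n_2$ and $2k+4\le n_1+n_2$. Hence $2k-j+2\le n_2$ for either value of $j$.

In case (ii), use $j=1$ and the LBP of Lemma 3.4. It has $2k+1\le n_2$ follower variables.

In case (iii), use Lemma 3.5(b). Here (11) gives $2k\le n_1$ and $k\le n_2$.

In each case, add variables constrained to be zero until the dimensions are exactly $n_1$ and $n_2$. The resulting problem has $m=\Theta(M)$ constraints. Its data are integers with $O(\nu)=O(\log m)$ bits, so they are polynomially bounded in $m$. It is constructed in time $O(M^{c'})$ for an absolute constant $c'$, and we may assume $(1-\varepsilon)K_0\ge c'$.

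By (11) and (12), each problem is constructed and solved in time

$$O\big(M^{(1-\varepsilon)K}\big)=O\big(2^{(1-\varepsilon)(1+\eta)^2\nu}\big)=O\big(2^{(1-\varepsilon+3\eta)\nu}\big).$$

Over all sparse formulas there are $O(2^{4\eta\nu})$ problems. The total time is $2^{(1-2\eta)\nu}\nu^{O(1)}$, which contradicts the choice of $w$. □

The theorem gives no explicit value of $K_0$. It does not settle small dimensions, or the lower-order terms of the exponent.

## 4. Algorithm

The matching upper bounds are known in substance [7], [9], [20]. We include a short derivation that allows degeneracy. Let $\Pi$ be the polytope of pairs $(x,y)$ satisfying all the inequalities in (2) and (3). Part (ii) of the next statement is Seidel's argument [24].

**THEOREM 4.1.** (i) *A point of $\Pi$ is feasible for LBP if and only if $d^2$ is a nonnegative combination of the $y$-coefficient vectors of at most $n_2$ follower's constraints that are tight at this point. Nonnegativity constraints are included, written as $-y_s\le0$.*

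(ii) *Every extreme point of a polytope in $\mathbb R^n$ is the lexicographically least or greatest point of a face obtained by making at most $\lfloor n/2\rfloor$ of its defining inequalities tight.*

*Proof.* Part (i) is the optimality condition of linear programming, combined with Carathéodory's theorem for cones.

For (ii), choose $n$ linearly independent inequalities that are tight at the extreme point. They define a cone containing the polytope, with one edge direction for each inequality relaxed. Each direction is lexicographically positive or negative. Suppose that at most $\lfloor n/2\rfloor$ are negative, and make the corresponding inequalities tight. Every point of the resulting face is the extreme point plus a nonnegative combination of positive directions. So the extreme point is the least point of this face. The other case is symmetric. □

**ALGORITHM ENUM**

a. *Choice of enumeration.* For a general LBP, use step b if $n_2\le(n_1+n_2)/2$, and step c otherwise. For a complete LMM, use step b if $n_2\le n_1/2$, and step d otherwise.

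b. *Follower's bases.* For each set of at most $n_2$ follower's constraints satisfying the cone condition of Theorem 4.1(i), maximize (1) over the face of $\Pi$ on which they are tight. Return the best point found.

c. *Joint extreme points.* List the extreme points of $\Pi$ by Theorem 4.1(ii). Test each one by solving the follower's problem. Return the best feasible one.

d. *Leader's extreme points.* List in the same way the extreme points of the polytope defined by the constraints on $x$ alone. Solve the follower's problem at each, and return the best.

If no point is found, the problem is infeasible.

**THEOREM 4.2.** *For fixed $n_1$ and $n_2$, Algorithm ENUM solves LBP with $O(m^{\lfloor\kappa\rfloor})$ linear programs of polynomial size, and complete LMM with $O(m^{\lfloor\kappa'\rfloor})$ such programs.*

*Proof.* By Theorem 4.1(i), the feasible set of LBP is the union of the faces examined in step b. This justifies step b. It also shows that some optimum, if one exists, is an extreme point of $\Pi$, which justifies step c. Step d is correct because the inner minimum in (4) is convex in $x$.

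The three steps examine $O(m^{n_2})$, $O(m^{\lfloor(n_1+n_2)/2\rfloor})$, and $O(m^{\lfloor n_1/2\rfloor})$ sets of constraints, respectively. Each set requires a bounded number of linear programs. □

Together, Theorems 3.1 and 4.2 determine the best exponent of $m$ asymptotically, under SETH and for polynomially bounded integer data. It is $(1+o(1))\kappa$ as $\kappa\to\infty$, both for LBP and for LMM with $n_1\ge2$. It is $(1+o(1))\kappa'$ as $\kappa'\to\infty$ for complete LMM.

## 5. An example

We illustrate how the variables that store the choices also multiply. Take $k=M=2$ and $\delta=1/40$. The first choice selects one of the numbers $2,3$, and the second selects one of $5,4$:

$$\zeta_{1,0}=2\delta,\qquad\zeta_{1,1}=3\delta,\qquad\zeta_{2,0}=5\delta(\xi_1-1),\qquad\zeta_{2,1}=4\delta(\xi_1-1).$$

Let $P$ be given by $0\le\xi_1-1\le1/8$ and $\xi_2=15\delta^2$. With $j=1$, the program of Lemma 3.5(a) begins

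$$
\begin{aligned}
\theta_1&=\max\{0,\ 8u_1-4\},&\theta_1'&=\max\{0,\ 2\delta,\ 8u_1-3+3\delta\},\\
\theta_2&=\max\{0,\ 8u_2-4\},&\theta_2'&=\max\{0,\ 5\delta(\xi_1-1),\ 8u_2-3+4\delta(\xi_1-1)\},
\end{aligned}
$$

where $\xi_i=\theta_i'-\theta_i$ and $u_2=16(u_1-\xi_1)$. A fifth step measures the violation of (7).

For $u_1=5507/5120$ we obtain $\xi_1=1+3\delta$, $u_2=3/320$, and $\xi_2=3\cdot5\,\delta^2$. The output is zero. The associated LMM, with two leader variables and five follower variables, therefore has value zero.

To expose the small quantity $3\delta$ we had to subtract the integer part of $\xi_1$, which here amounts to knowing the first choice in advance. In §3.3 only the sum of the $g$ choices in a group is subtracted. Enumerating these sums costs a fraction $1/g$ of the exponent, and $g$ can be taken arbitrarily large.

## REFERENCES

[1] N. Amenta and G. M. Ziegler, *Deformed products and maximal shadows of polytopes*, in Advances in Discrete and Computational Geometry, Contemp. Math. 223, AMS, 1999, pp. 57–90.

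[2] W. Banaszczyk, *New bounds in some transference theorems in the geometry of numbers*, Math. Ann., 296 (1993), pp. 625–635.

[3] E. Bayer-Fluckiger, *Upper bounds for Euclidean minima of algebraic number fields*, J. Number Theory, 121 (2006), pp. 305–323.

[4] O. Ben-Ayed and C. E. Blair, *Computational difficulties of bilevel linear programming*, Oper. Res., 38 (1990), pp. 556–559.

[5] C. Buchheim, *Bilevel linear optimization belongs to NP and admits polynomial-size KKT-based reformulations*, Oper. Res. Lett., 51 (2023), pp. 618–622.

[6] C. Buchheim and L. T. Duer, *Parameterized complexity of bilevel linear optimization*, arXiv:2612.28938, 2026.

[7] W. Candler and R. Townsley, *A linear two-level programming problem*, Comput. Oper. Res., 9 (1982), pp. 59–76.

[8] L. Chen, *On the hardness of approximate and exact (bichromatic) maximum inner product*, Theory Comput., 16 (2020), article 4.

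[9] X. Deng, *Complexity issues in bilevel linear programming*, in Multilevel Optimization: Algorithms and Applications, Kluwer, 1998, pp. 149–164.

[10] J. Erickson, *New lower bounds for convex hull problems in odd dimensions*, SIAM J. Comput., 28 (1999), pp. 1198–1214.

[11] J. E. Falk, *A linear max-min problem*, Math. Programming, 5 (1973), pp. 169–188.

[12] E. S. Golod and I. R. Shafarevich, *On the class field tower*, Izv. Akad. Nauk SSSR Ser. Mat., 28 (1964), pp. 261–272.

[13] V. Guruswami, *Constructions of codes from number fields*, IEEE Trans. Inform. Theory, 49 (2003), pp. 594–603.

[14] P. Hansen, B. Jaumard, and G. Savard, *New branch-and-bound rules for linear bilevel programming*, SIAM J. Sci. Statist. Comput., 13 (1992), pp. 1194–1217.

[15] R. Impagliazzo and R. Paturi, *On the complexity of k-SAT*, J. Comput. System Sci., 62 (2001), pp. 367–375.

[16] R. Impagliazzo, R. Paturi, and F. Zane, *Which problems have strongly exponential complexity?*, J. Comput. System Sci., 63 (2001), pp. 512–530.

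[17] R. G. Jeroslow, *The polynomial hierarchy and a simple model for competitive analysis*, Math. Programming, 32 (1985), pp. 146–164.

[18] S. S. Ketkov and O. A. Prokopyev, *On the complexity of bilevel linear and quadratic programs in fixed dimensions*, preprint, 2025.

[19] C. Knauer, S. König, and D. Werner, *Fixed-parameter complexity and approximability of norm maximization*, Discrete Comput. Geom., 53 (2015), pp. 276–295.

[20] Y.-H. Liu and T. H. Spencer, *Solving a bilevel linear program when the inner decision maker controls few variables*, European J. Oper. Res., 81 (1995), pp. 644–651.

[21] P. Roquette, *On class field towers*, in Algebraic Number Theory, J. W. S. Cassels and A. Fröhlich, eds., Academic Press, 1967, pp. 231–249.

[22] B. Saha, Y. Xu, and C. Ye, *Furthest pair requires quadratic time in superconstant dimension under SETH*, preprint, 2026 (cited from memory; no result of it is used).

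[23] N. Sauer, *On the density of families of sets*, J. Combin. Theory Ser. A, 13 (1972), pp. 145–147.

[24] R. Seidel, *The upper bound theorem for polytopes: an easy proof of its asymptotic version*, Comput. Geom., 5 (1995), pp. 115–116.

[25] N. Sugishita and M. Carvalho, *Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable*, arXiv:2510.21126.

[26] R. Williams, *On the difference between closest, furthest, and orthogonal pairs: nearly-linear vs barely-subquadratic complexity*, in Proc. 29th ACM-SIAM Symposium on Discrete Algorithms, 2018, pp. 1207–1215.
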